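\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\lW}{\underline{W}}
\newcommand{\uW}{\overline{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Optimal Query Cost of Posterior Expectations\\ in Strongly Log-Concave Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient methods, control variates and other subsampling schemes aim to compute posterior expectations in few passes through the data. We determine how few are possible. The negative log-posterior is a sum of $N$ terms on $\R^d$, each $m$-strongly convex with an $M$-Lipschitz gradient, where $\kappa=M/m\ge2$. An algorithm pays one unit for the value and gradient of one term at one point, and is otherwise unrestricted. It must estimate the expectation of a $1$-Lipschitz function with root mean squared error $\delta/\sqrt{Nm}$, where $\delta\le1/2$. For every fixed $d\ge2$ the optimal worst-case number of passes is
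\[
1+\Big(\frac1{N\delta^2}\Big)^{\frac d{d+4}}+\min\Big\{\Big(\frac{\kappa}{N\delta^2}\Big)^{\frac{d-1}{d+7}},\Big(\frac1{\delta^2}\Big)^{\frac{d-1}{d+3}}\Big\},
\]
up to constants depending only on $d$ and an additive logarithmic cost of locating the posterior. For sufficiently ill-conditioned models, subsampling is therefore worth at most one dimension, however large the dataset. If $d\ge C\log^3(1/\delta)$ and $\kappa\ge N\log(1/\delta)$, every algorithm needs order $N\delta^{-2}$ evaluations in the worst case. This is one pass per effective sample, whatever control variates or preprocessing are used.
\end{abstract}

\section{Introduction}
A single evaluation of a posterior density involves every observation, so standard Markov chain Monte Carlo (MCMC) becomes expensive on large datasets. Stochastic Gradient Langevin Dynamics (SGLD), due to \citet{WT}, and many later methods look at only a small subsample in each step. Cheap steps do not by themselves make a cheap algorithm. The relevant quantity is the total number of likelihood evaluations needed to reach an accuracy that is small compared with the width of the posterior.

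\citet{NDH} studied this quantity for Lipschitz functionals in strongly log-concave models with $N$ observations. Their upper bounds for SGLD show no gain over full gradients at the accuracies relevant to credible intervals, and a large gain once a control variate at the mode is used. \citet{MNS} sharpened the comparison between SGLD and the Euler scheme, and found regimes in which the batchsize does matter. Control variates also underlie the methods of \citet{BDH}, \citet{BFFN}, \citet{BFR} and \citet{CVB}, which in regular models have a cost per step or per sample that is sublinear in $N$ after preprocessing. \citet{LST} and \citet{CCDR} give bounds for drawing one sample from a finite-sum target that are explicit in the condition number and the dimension.

There are several kinds of lower bound. \citet{JPS}, \citet{PSZ} and \citet{ZCD} treat, respectively, subsampling chains with given control variates, SGLD, and stateless minibatch Metropolis--Hastings algorithms. \citet{CBL} and \citet{OW} treat all algorithms, but with a noisy oracle that does not let the user return to a chosen observation. \citet{WS} treat all algorithms for finite sums, but for optimisation. \citet[Section 2.3]{JPS} describe what is at stake for expectations. To reach a fraction $\delta$ of the posterior width, order $N$ evaluations are necessary and a rapidly mixing full-data chain uses order $N\delta^{-2}$. The question is where between these two the truth lies.

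In this paper we answer the question for strongly log-concave models, in the worst case and over all algorithms that access the likelihood terms through their values and gradients. In each fixed dimension $d\ge2$ we find the optimal cost jointly in $N$, $\delta$ and the condition number $\kappa$, up to constants and an additive $N\log$ term. In dimension polylogarithmic in $1/\delta$ we show that the upper end $N\delta^{-2}$ is unavoidable once $\kappa$ exceeds $N$ by a logarithmic factor. Condition numbers of order $N$ arise whenever the only guaranteed strong convexity comes from a fixed Gaussian prior.

The lower bounds rest on an obstruction that, to our knowledge, has not appeared in this literature. When all likelihood terms rise steeply at the edge of the posterior, one term can remove a thin cap of posterior mass while looking exactly like the others elsewhere. The matching algorithm rests on a simple observation: tangent and secant bounds for a sum of convex functions split into bounds for the individual terms, with the same total gap.

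We use several known ideas. Tangent and secant envelopes are those of adaptive rejection sampling \citep{GW}. Poisson estimators go back to \citet{W}, and Poisson thinning of likelihood terms is used by \citet{CVB} and \citet{ZCD}. For one function, the randomised integration rate and the method of disjoint bumps are due to \citet{B}, and \citet{KNP} treat convex integrands. The rate for approximating a convex body by polytopes is that of \citet{D} and \citet{BI}, and our adaptive version uses a volume argument in the style of \citet{K}. Our high-dimensional example cuts Gaussian space by nearly orthogonal halfspaces, as in \citet{Naz}.

Section~\ref{sec:background} gives the setting, the results and the assumptions. Section~\ref{sec:full} builds envelopes from full passes through the data, and Section~\ref{sec:sub} corrects them by subsampling. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:conclusion} and~\ref{sec:outlook} contain conclusions and open questions.

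\section{Background and Main Results}\label{sec:background}
We write the posterior on $\R^d$ as
\[
\pi(dx)\propto e^{-U(x)}dx,\qquad U=\sum_{i=1}^NU_i,
\]
where $U_i$ is the negative log-likelihood of observation $i$ plus a share $1/N$ of the negative log-prior. With stepsize $h$ and batchsize $n$, SGLD iterates
\[
\theta_{k+1}=\theta_k-h\frac Nn\sum_{i\in S_k}\nabla U_i(\theta_k)+\sqrt{2h}\,\xi_k,
\]
where $S_k$ is a random set of $n$ indices and $\xi_k$ is standard Gaussian. Each step costs $n$ evaluations.

We keep this way of counting and drop all restrictions on the method. A \emph{query} is a pair $(i,x)$, and its answer is $(U_i(x),\nabla U_i(x))$. An \emph{algorithm} chooses queries adaptively and at random, and then returns a number. It has unlimited memory and arithmetic. We call $N$ queries a \emph{pass}. Queries spent on finding the mode, on control variates or on importance weights are counted like any others.

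An informal example shows what can go wrong. Let $d=2$ and suppose that every observation rules out the exterior of the unit disc. Place $J$ disjoint caps along an arc of its boundary, each of area about $J^{-3}$. With probability $1/2$ a cap is ruled out as well, but only by one observation, chosen at random. To learn the status of a cap one has to try a constant fraction of all observations there. The unexamined caps move the posterior mean by about $J^{-3}\sqrt J$. Accuracy $\delta$ should therefore cost about $N\delta^{-2/5}$ queries, even though the mode is known. Section~\ref{sec:lower} makes this argument rigorous for terms with Lipschitz gradients.

\subsection*{Additional Notation}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, and they are absolute where we say so. The closed unit ball is $B$, the standard Gaussian measure is $\gamma$, and $x_1$ is the first coordinate of $x$.

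\subsection{Main Results}
Our assumptions \textbf{S1}--\textbf{S3} are stated in Section~\ref{sec:assumptions}. They say that each $U_i$ is $m$-strongly convex with an $M$-Lipschitz gradient, and that the mode lies within distance $R\sigma$ of the origin. Here $\sigma=(Nm)^{-1/2}$ is the usual bound on the posterior standard deviation of a $1$-Lipschitz function. We put $\kappa=M/m$ and measure the target accuracy $\epsilon$ on this scale, so that
\[
\epsilon=\delta\sigma .
\]
Thus $\delta^{-2}$ plays the role of an effective sample size.

Let $\cost_\delta$ be the infimum of the numbers $T$ with the following property. For every $1$-Lipschitz $f$ there is an algorithm that, on every model satisfying \textbf{S1}--\textbf{S3}, makes at most $T$ queries in expectation and returns $\hat\pi(f)$ with
\[
\E\big(\hat\pi(f)-\pi(f)\big)^2\le\epsilon^2 .
\]
The function $f$ and the parameters of the class are known to the algorithm. Throughout,
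\[
d\ge2,\qquad N\ge1,\qquad \kappa\ge2,\qquad R\ge1,\qquad 0<\delta\le\tfrac12 .
\]

\begin{theorem}[Fixed dimension]\label{thm:fixed}
Let
\begin{equation}\label{eq:Psi}
\Psi=1+\Big(\frac1{N\delta^2}\Big)^{\frac d{d+4}}+\min\Big\{\Big(\frac{\kappa}{N\delta^2}\Big)^{\frac{d-1}{d+7}},\Big(\frac1{\delta^2}\Big)^{\frac{d-1}{d+3}}\Big\}.
\end{equation}
For the class \textbf{S1}--\textbf{S3} there are constants $c,C$, depending only on $d$, such that
\[
cN\Psi\le\cost_\delta\le CN\big(\Psi+\log(\kappa R)\big).
\]
\end{theorem}

\begin{theorem}[Growing dimension]\label{thm:high}
For the class \textbf{S1}--\textbf{S3} the following hold with absolute constants $c,C$.
\begin{enumerate}
\item[(a)] If $d\ge C\log^3(1/\delta)$ and $\kappa\ge\log(1/\delta)$, then
\[
\cost_\delta\ge c\Big(N+\min\Big\{N,\frac{\kappa}{\log(1/\delta)}\Big\}\,\delta^{-2}\Big).
\]
\item[(b)] For every $d\ge2$,
\[
\cost_\delta\le C\big(d\log(\kappa R/\delta)\big)^C\big(N+\min\{N,\kappa\}\,\delta^{-2}\big).
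\]
\end{enumerate}
\end{theorem}

Both lower bounds hold for the posterior mean, $f(x)=x_1$. We draw four consequences.

\begin{enumerate}
\item[(A1)] \emph{Subsampling can fail for every algorithm.} If $d\ge C\log^3(1/\delta)$ and $\kappa\ge N\log(1/\delta)$, then $\cost_\delta\ge cN\delta^{-2}=c/(m\epsilon^2)$. In the hard models every $U_i$ is minimised at the origin, so the exact control variate at the mode is available for free.

\item[(A2)] \emph{The price of an effective sample is $\min\{N,\kappa\}$.} Under the conditions of Theorem~\ref{thm:high}(a), with $d$ polylogarithmic in $1/\delta$, the optimal cost is $N+\min\{N,\kappa\}\delta^{-2}$ up to logarithmic factors. A standard Gaussian prior with convex negative log-likelihoods whose gradients are $1$-Lipschitz corresponds to $\kappa=N+1$.

\item[(A3)] \emph{For ill-conditioned models, subsampling saves one dimension.} An algorithm that only evaluates $U$ and $\nabla U$ faces the case $N=1$ and pays $N$ per query. Its optimal cost is thus of order $N\delta^{-2d/(d+4)}$. If $\kappa\ge N\delta^{-8/(d+3)}$, a general algorithm needs order $N\delta^{-2(d-1)/(d+3)}$, which is the same expression with $d-1$ in place of $d$. This order is attained once $N\ge\delta^{-8/(d(d+3))}$. Leaving aside the additive logarithm, the gain is then of order $\delta^{-8/((d+3)(d+4))}$, and it does not grow with $N$.

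\item[(A4)] \emph{The reach of a few passes.} The quantity $\Psi$ stays bounded exactly when $\delta^2$ is at least of order $\min\{1,\kappa/N\}$. For fixed $m$ and $M$ this is the accuracy $\epsilon\asymp1/N$, which is also a boundary between regimes in \citet{NDH}. Beyond it the optimal cost is of order $N(N\epsilon)^{-2d/(d+4)}$, again up to the additive logarithm. Their bound for SGLD with control variates, which uses gradients only, is $\epsilon^{-3}N^{-2}\log\epsilon^{-1}$.
\end{enumerate}

\begin{remark}
These are worst-case results about queries. The hard models depend on $N$ and $\delta$, and the lower bounds do not apply to a method that exploits a closed form for the likelihood, such as a sufficient statistic. The upper bounds use values as well as gradients and do not count arithmetic. The second term of \eqref{eq:Psi} extends the classical rate of \citet{B} to sums. The third term is the effect of the hidden caps.
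\end{remark}

\subsection{Assumptions}\label{sec:assumptions}
The functions $U_i:\R^d\to\R$ are differentiable and satisfy the following.
\begin{itemize}
\item[\textbf{S1}] Each $U_i-\frac m2|\cdot|^2$ is convex.
\item[\textbf{S2}] For all $i,x,y$ we have $|\nabla U_i(x)-\nabla U_i(y)|\le M|x-y|$.
\item[\textbf{S3}] The minimiser $x^*$ of $U$ satisfies $|x^*|\le R\sigma$.
\end{itemize}
Apart from the sign of $U$, conditions \textbf{S1} and \textbf{S2} are the termwise conditions of \citet{NDH}. We assume no further differentiability and no bound on the spread of the minimisers of the $U_i$.

Replacing $U_i(x)$ by $U_i(\sigma x)$ and $f(x)$ by $f(\sigma x)/\sigma$, we assume in all proofs that
\[
m=1/N,\qquad M=\kappa/N,\qquad\sigma=1,\qquad\epsilon=\delta .
\]
Then $U$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. We also set
\[
\tau_*=\max\big\{\delta^{4/(d+3)},(N\delta^2/\kappa)^{2/(d+7)}\big\}.
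\]
The third term of \eqref{eq:Psi} equals $\tau_*^{-(d-1)/2}$, and
\begin{equation}\label{eq:taustar}
\tau_*^{(d+3)/2}\min\{1,\kappa\tau_*^2/N\}=\delta^2 .
\end{equation}

\section{Envelopes from full gradients}\label{sec:full}
In this section every point is queried for all $N$ terms, and all answers are stored.

\subsection{Locating the posterior}
A \emph{separation oracle} for a closed convex set either confirms that a given point lies in the set, or returns a closed halfspace that contains the set but not the point. We use two standard forms of the ellipsoid method; see \citet{GLS}.
\begin{enumerate}
\item[(i)] A convex function that varies by at most $L$ on a known ball can be minimised there to accuracy $\zeta$ with $O(d^2\log(2+L/\zeta))$ evaluations of value and gradient.
\item[(ii)] Let a convex body $K$ lie in a known ball of radius $\rho_1$ and contain some ball of radius $\rho_0$. With $C\log(2\rho_1/\rho_0)$ calls to a separation oracle one finds $x_0$ and a matrix $A$ such that $x_0+AB\subset K\subset x_0+C\,AB$.
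\end{enumerate}

By (i) we find a number $v_0$ with $\min U-\frac12\le v_0\le\min U$. The body $K=\{U\le v_0+1\}$ contains the ball of radius $\kappa^{-1/2}$ about $x^*$, and lies in the ball of radius $\sqrt2$ about $x^*$. Tangent planes of $U$ give a separation oracle for it. We apply (ii), and note that $\|A\|\le\sqrt2$. The two steps together take $C\log(\kappa R)$ passes.

Put $W_i(z)=U_i(x_0+Az)-v_0/N$ and $W=\sum_iW_i$. Each $W_i$ is convex with a $2\kappa/N$-Lipschitz gradient. Writing $K_j=\{W\le j\}$, we have
\begin{equation}\label{eq:normal}
0\le\min W\le\tfrac12,\qquad B\subset K_j\subset CjB\quad(j\ge1),\qquad|\nabla W|^2\le4\kappa W .
\end{equation}
For the middle statement, let $z^*$ minimise $W$. If $z\in K_j$ then $z^*+(z-z^*)/(2j)\in K_1$ by convexity, and $K_1\subset CB$. The last statement holds for any nonnegative function with a $2\kappa$-Lipschitz gradient.

\subsection{Controlling the number of passes}
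\begin{lemma}\label{lem:sandwich}
Let $p\ge2$ and let $F\subset\R^p$ be a convex body with $B\subset F\subset rB$, given by a separation oracle. For $0<\tau\le1$ there is a procedure making at most $C_pr^{2p}\tau^{-(p-1)/2}$ calls, after which the convex hull $P$ of the confirmed points and the intersection $Q$ of the returned halfspaces satisfy
\[
P\subset F\subset Q\subset(1+\tau)P .
\]
\end{lemma}

\begin{proof}
First call the oracle at $\pm e_1,\dots,\pm e_p$, so that $P\supset p^{-1/2}B$. Write each returned halfspace as $\{\langle a,\cdot\rangle\le1\}$. The polar set $Q^\circ$ is the convex hull of $0$ and these vectors $a$, and $Q^\circ\subset F^\circ\subset B$.

We run phases $s=1,\frac12,\frac14,\dots$ and stop after the first one with $s\le\tau$. In phase $s$, while there is a point $z\in Q\setminus(1+s)P$, we call the oracle at $z'=z/\sqrt{1+s}$. Since $(1+s)P\subset2rB$, we may choose $z$ with $|z|\le3r$. Note that $\sqrt{1+s}\ge1+s/3$.

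If $z'$ is confirmed, then $z'\notin\sqrt{1+s}\,P$, so $z'$ has distance at least $s/(3\sqrt p)$ from the old $P$. Otherwise the new vector $a$ has $\langle a,z\rangle>\sqrt{1+s}$, whereas $\langle a',z\rangle\le1$ for all $a'$ in the old $Q^\circ$. So $a$ has distance at least $s/(9r)$ from the old $Q^\circ$. If a point has distance at least $\rho\le1$ from a convex set $S$, the unit ball about it contains a cap of depth $\rho$ outside $S+B$. Hence each call increases
\[
\Phi=\vol(P+B)+\vol(Q^\circ+B)
\]
by at least $c_p(s/r)^{(p+1)/2}$.

Always $\Phi\le C_pr^p$. A phase with $s<1$ starts from sets $P_0,Q_0$ with $Q_0\subset(1+2s)P_0$. During that phase,
\[
P\subset F\subset(1+2s)P_0,\qquad Q^\circ\subset F^\circ\subset P_0^\circ\subset(1+2s)Q_0^\circ,
\]
so $\Phi$ grows by at most the factor $(1+2s)^p$. In every phase, therefore, $\Phi$ increases by at most $C_pr^ps$, and there are at most $C_pr^{2p}s^{-(p-1)/2}$ calls. Summing over the phases proves the lemma.
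\end{proof}

\subsection{Controlling the gap}
Suppose that passes have been made at \emph{nodes} $z_1,\dots,z_k$. Let $T_a(z)=W(z_a)+\langle\nabla W(z_a),z-z_a\rangle$, and define
\begin{align}
\lW(z)&=\max_aT_a(z),\label{eq:lower}\\
\uW(z)&=\min_\lambda\sum_a\lambda_a\big[W(z_a)+\langle\nabla W(z_a),e\rangle+\kappa|e|^2\big],\qquad e=z-\sum_a\lambda_az_a,\label{eq:upper}
\end{align}
where $\lambda$ ranges over probability vectors. Since $z=\sum_a\lambda_a(z_a+e)$, convexity and smoothness give $\lW\le W\le\uW$. Put
\[
\Gamma=\uW-\lW,\qquad D=e^{-\lW}-e^{-\uW},\qquad n(z)=\min\{N,1+\Gamma(z)\}.
\]
In Section~\ref{sec:sub}, $n(z)$ will bound the expected batchsize at $z$, and the cost of subsampling will be governed by
\[
\cA=\int(1+|z|)\,D(z)\sqrt{n(z)}\,dz .
\]

\begin{proposition}\label{prop:nodes}
For any $\eta,\tau\in(0,1]$ one can choose, adaptively, at most $C(\eta^{-d/2}+\tau^{-(d-1)/2})$ nodes such that
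\begin{equation}\label{eq:growth}
\lW\ge-2,\qquad1+|z|\le C\big(3+\lW(z)\big)\quad\text{for all }z,
\end{equation}
and
\[
\cA\le C\Big(\eta+\tau\sqrt{\min\{N,\kappa\tau^2\}}\Big).
\]
\end{proposition}

\begin{proof}
\emph{Choice of nodes.} Make $0$ a node. For integers $j\ge1$ let $\eta_j=\eta e^{(j-1)/4}$ and $\tau_j=\tau e^{(j-1)/4}$.

For each $j$ with $\tau_j\le1$, apply Lemma~\ref{lem:sandwich} to $K_j\subset\R^d$ with accuracy $\tau_j$. To answer a call, make the point a node $z_a$, and return $\{T_a\le j\}$ if $W(z_a)>j$. Call the resulting sets $P_j$ and $Q_j$.

For each $j$ with $\eta_j\le1$, apply the lemma with accuracy $\eta_j$ to
\[
F_j=\{(z,t):W(z)\le t\le j+2\}\subset\R^{d+1},
\]
taking $(0,2)$ as the origin. By \eqref{eq:normal} this body contains the unit ball about $(0,2)$ and lies within distance $Cj$ of that point. If a call $(z,t)$ has $t>j+2$, return the halfspace $\{t'\le j+2\}$. Otherwise make $z$ a node $z_a$, and return $\{(z',t'):T_a(z')\le t'\}$ if $W(z_a)>t$. Call the resulting sets $P_j'$ and $Q_j'$.

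The number of nodes is at most
\[
1+C\sum_{j\ge1}j^{2d+2}\big(\eta_j^{-d/2}+\tau_j^{-(d-1)/2}\big)\le C\big(\eta^{-d/2}+\tau^{-(d-1)/2}\big).
\]
From the definitions, using $e=0$ in \eqref{eq:upper}, we get
\begin{equation}\label{eq:incl}
\{\lW\le j\}\subset Q_j,\quad P_j\subset\{\uW\le j\},\quad
\{\lW(z)\le t\le j+2\}\subset Q_j',\quad P_j'\subset\{\uW(z)\le t\},
\end{equation}
whenever these sets have been constructed.

\emph{Growth.} The set $Q_1'$ is always constructed, and it lies in the dilate of $F_1$ by the factor $2$ about $(0,2)$. Hence $\lW\ge-2$ everywhere and $\lW>3$ outside $CB$. Since $\lW$ is convex and $\lW(0)\le1$, this gives \eqref{eq:growth}.

\emph{Batchsizes.} Let $\Omega_1=\{\lW\le1\}$ and $\Omega_j=\{j-1<\lW\le j\}$ for $j\ge2$. On $\Omega_j$ we have $|z|\le Cj$ and $D\le Ce^{-j}$. Let $\Omega_j'=\Omega_j\setminus P_j$ if $\tau_j\le1$, and $\Omega_j'=\Omega_j$ otherwise. In both cases
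\[
\vol(\Omega_j')\le Cj^d\tau_j .
\]
On $\Omega_j\setminus\Omega_j'$ we have $\Gamma\le j+2$, by \eqref{eq:incl}.

A point $z\in\Omega_j'$ is a convex combination of nodes in $K_j$ plus a vector $e$ with $|e|\le Cj\tau_j$. Indeed, if $\tau_j\le1$ then $z/(1+\tau_j)\in P_j$, and otherwise we can use the node $0$. By \eqref{eq:normal}, $\langle\nabla W(z_a),e\rangle\le W(z_a)+\kappa|e|^2$. So $\uW(z)\le2j+C\kappa j^2\tau_j^2$. Altogether, on $\Omega_j$,
\begin{equation}\label{eq:batch}
\sqrt{n(z)}\le C\sqrt j+Cje^{j/4}\sqrt{\min\{N,\kappa\tau^2\}}\;\mathbf 1_{\Omega_j'}(z).
\end{equation}

\emph{The integral.} The second term of \eqref{eq:batch} contributes to $\cA$ at most
\[
C\sum_{j\ge1}j^{d+2}e^{-j/2}\,\tau\sqrt{\min\{N,\kappa\tau^2\}}\le C\tau\sqrt{\min\{N,\kappa\tau^2\}} .
\]
For the first term, note that $(1+|z|)\sqrt j\le C(3+\lW(z))^2$ on $\Omega_j$, and that $D(z)=\int_{\lW(z)}^{\uW(z)}e^{-t}dt$. Its contribution is therefore at most
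\[
C\iint_Y(3+t)^2e^{-t}\,dz\,dt,\qquad Y=\{(z,t):\lW(z)\le t<\uW(z)\}.
\]
The part of $Y$ with $t\le j$ has volume at most $Cj^{d+1}\eta_j$. If $\eta_j\le1$, this holds because it lies in $Q_j'\setminus P_j'$ by \eqref{eq:incl}. If $\eta_j>1$, it follows from \eqref{eq:growth}. Since $t\ge-2$ on $Y$, the double integral is at most $C\sum_jj^{d+3}e^{-j}\eta_j\le C\eta$.
\end{proof}

\section{Estimation with subsampling}\label{sec:sub}
\subsection{Controlling the batchsize}
The nodes were chosen by looking only at the sum $W$. The next lemma shows that they control the individual terms equally well.

\begin{lemma}\label{lem:coin}
For any $z$ with $D(z)>0$ one can generate a Bernoulli variable with mean
\[
\frac{e^{-\lW(z)}-e^{-W(z)}}{D(z)}
\]
using at most $n(z)$ queries in expectation.
\end{lemma}

\begin{proof}
If $N\le1+\Gamma(z)$, make a pass at $z$ and compute the mean. Otherwise let $a^*$ attain the maximum in \eqref{eq:lower}, and let $\lambda$, with its vector $e$, attain the minimum in \eqref{eq:upper}. Use the same $a^*$ and $\lambda$ for every term, and set
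\begin{align*}
l_i&=W_i(z_{a^*})+\langle\nabla W_i(z_{a^*}),z-z_{a^*}\rangle,\\
u_i&=\sum_a\lambda_a\big[W_i(z_a)+\langle\nabla W_i(z_a),e\rangle+\kappa|e|^2/N\big].
\end{align*}
These numbers are known from the stored answers. They satisfy
\[
l_i\le W_i(z)\le u_i,\qquad\sum_il_i=\lW(z),\qquad\sum_iu_i=\uW(z).
\]

Draw a Poisson variable of mean $\Gamma=\Gamma(z)$, conditioned to be positive, and make that many independent trials. A trial picks $i$ with probability $(u_i-l_i)/\Gamma$, queries $W_i(z)$, and succeeds with probability $(W_i(z)-l_i)/(u_i-l_i)$. Return $1$ if some trial succeeds. Without the conditioning, the number of successes would be Poisson with mean $W(z)-\lW(z)$. So the output has mean
\[
\frac{1-e^{-(W(z)-\lW(z))}}{1-e^{-\Gamma}},
\]
as required. The expected number of trials is $\Gamma/(1-e^{-\Gamma})\le1+\Gamma$.
\end{proof}

\subsection{Cost bounds in fixed dimension}
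\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let $\varphi(z)=f(x_0+Az)-f(x_0)$, so that $|\varphi(z)|\le\sqrt2|z|$. With $I(\phi)=\int\phi e^{-W}$ we have $\pi(f)=f(x_0)+I(\varphi)/I(1)$. Choose nodes by Proposition~\ref{prop:nodes}. By \eqref{eq:normal} and \eqref{eq:growth},
\[
I(1)\ge I_0:=e^{-1}\vol(B),\qquad|I(\varphi)|\le C .
\]

If $D=0$ almost everywhere, both integrals are already known. Otherwise consider the probability density
\[
q(z)=\frac{(1+|z|)D(z)}{Z\sqrt{n(z)}},
\]
where $Z$ is its normalising constant. Sampling from $q$ needs no queries. Draw $X_1,\dots,X_s$ independently from $q$, and let $\xi_1,\dots,\xi_s$ be the Bernoulli variables of Lemma~\ref{lem:coin} at these points. For $\phi\in\{1,\varphi\}$ put
\[
\hat I(\phi)=\int\phi e^{-\lW}-\frac1s\sum_{k=1}^s\frac{\phi(X_k)D(X_k)}{q(X_k)}\,\xi_k .
\]
This is unbiased for $I(\phi)$, with variance at most
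\[
\frac2s\int\frac{(1+|z|)^2D^2}{q}\,dz=\frac{2Z\cA}s .
\]
One draw costs at most $\int qn=\cA/Z\le N$ queries in expectation.

Return $f(x_0)+\hat I(\varphi)/\max\{\hat I(1),I_0\}$. The error is at most $C(|\hat I(\varphi)-I(\varphi)|+|\hat I(1)-I(1)|)$. So $s=\lceil CZ\cA/\delta^2\rceil$ gives mean squared error at most $\delta^2$, at an expected cost of at most $C\cA^2/\delta^2+N$. The total cost is at most
\[
C\Big[N\log(\kappa R)+N\eta^{-d/2}+\frac{\eta^2}{\delta^2}+N\tau^{-(d-1)/2}+\frac{\tau^2\min\{N,\kappa\tau^2\}}{\delta^2}\Big].
\]
Take $\eta=\min\{1,(N\delta^2)^{2/(d+4)}\}$ and $\tau=\min\{1,\tau_*\}$. Then the third term is at most the second, and by \eqref{eq:taustar} the fifth is at most the fourth. The second and fourth terms are each at most $N\Psi$.
\end{proof}

\subsection{Cost bounds in growing dimension}
Constants in this subsection are absolute. We use the following consequence of the rounding and sampling algorithms of \citet{LV}. Let $V$ be convex on a known ball of radius $\rho$, and at most $\min V+1$ on a known concentric ball of radius $\rho_0$. Then the density proportional to $e^{-V}$ on the large ball can be sampled to total variation error $\zeta$ with a number of evaluations of $V$ polynomial in $d$, $\log(2\rho/\rho_0)$ and $\log(1/\zeta)$.

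We also use standard properties of a $1$-strongly log-concave law \citep{BGL}. Every $1$-Lipschitz function has variance at most $1$ and is sub-Gaussian with variance proxy $1$. The mean squared distance from the mode is at most $d$.

\begin{proof}[Proof of Theorem~\ref{thm:high}(b)]
With $Cd^2\log(\kappa R/\delta)$ passes the ellipsoid method finds $x_0$ with $|\nabla U(x_0)|\le\delta/4$. Let
\[
r_i(x)=U_i(x)-U_i(x_0)-\langle\nabla U_i(x_0),x-x_0\rangle,\qquad r=\sum_ir_i .
\]
Replacing $U$ by $r$ is a linear tilt. Along this tilt the derivative of the expectation of $f$ is a covariance, bounded by $|\nabla U(x_0)|$. So the expectation changes by at most $\delta/4$. Next condition on the ball $\cB$ of radius $\rho=C\sqrt{d+\log(1/\delta)}$ about $x_0$. Its complement has probability at most $\delta^2/64$, so the expectation changes by at most another $\delta/4$. It remains to estimate $\pi_1(f)$, where $\pi_1\propto e^{-r}\mathbf 1_\cB$, with root mean squared error $\delta/2$.

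Every estimate below is a weighted average of values of $f$ on $\cB$, so its error is at most $2\rho$. It is enough to achieve error $\delta/4$ with probability $3/4$, because we can then take the median of $C\log(\rho/\delta)$ repetitions. If $N\le\kappa$, average $C\delta^{-2}$ approximate draws from $\pi_1$, with $\zeta=c\delta^2$, paying $N$ for each evaluation of $r$.

Now let $\kappa<N$ and put $\nu=2d\kappa\rho^2/N$. On $\cB$ we have $0\le r_i\le\nu/(4d)$, and hence $\sum_ir_i^2/\nu\le r/(4d)$. For independent Poisson variables $k_i,k_i'$ of mean $\nu$, define
\[
\tilde r=\sum_i\frac{k_ir_i}{\nu},\qquad H=\prod_i(1-r_i/\nu)^{k_i'} .
\]
The Poisson generating function gives, at each point of $\cB$,
\[
\E e^{\pm(\tilde r-r)}\le e^{r/(4d)},\qquad\E H=e^{-r},\qquad\E H^2\le e^{-2r+r/(4d)} .
\]
Draw $(k_i)$ once. Then sample $X$ from the log-concave density proportional to $e^{-\tilde r}\mathbf 1_\cB$, and give it the weight $H(X)e^{\tilde r(X)}$, with fresh $(k_i')$ for every draw. Let $\omega$ be this weight, normalised to have mean $1$ given $(k_i)$. For any $\phi$,
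\[
\E[\omega\phi(X)\mid(k_i)]=\pi_1(\phi),\qquad
\E[\omega^2\phi(X)^2\mid(k_i)]\le\pi_1(e^{r-\tilde r})\,\pi_1\big(\phi^2e^{\tilde r-r+r/(4d)}\big).
\]
The two factors on the right have expectations at most $\pi_1(e^{r/(4d)})$ and $\pi_1(\phi^2e^{r/(2d)})$.

Convexity gives $r(x_0+\theta y)\le\theta r(x_0+y)$ for $\theta=1-1/d$. A change of variables then yields $\pi_1(e^{r/d})\le\theta^{-d}\le4$. By Cauchy--Schwarz, both expectations are at most $C$ for $\phi=1$ and for $\phi=f-\pi_1(f)$. By Markov's inequality, with probability at least $0.95$ both conditional second moments are at most $C$ and $\sum_ik_i\le CN\nu$. If the last inequality fails, the repetition returns $f(x_0)$.

On this event, self-normalised importance sampling with $C\delta^{-2}$ draws has error at most $\delta/4$ with probability $0.9$, by Chebyshev's inequality. Also $0\le\tilde r\le C\kappa|x-x_0|^2$, so the sampler applies with $\rho_0=c\kappa^{-1/2}$. Taking $\zeta=c\delta^2$ lowers the success probability by at most $0.05$. An evaluation of $\tilde r$ or $H$ takes at most $CN\nu\le Cd\kappa\rho^2$ queries in expectation, which proves the claim.
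\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $f(x)=x_1$. Constants are absolute except in Section~\ref{sec:lowfixed}.

\subsection{Hidden perturbations}
We start with the well-known fact that most of the data must be read.

\begin{lemma}\label{lem:N}
We have $\cost_\delta\ge3N/4$.
\end{lemma}

\begin{proof}
Consider the model in which every term is $|x|^2/(2N)$, and the two models obtained by adding $\pm x_1$ to term $i$. The latter have posterior means $\mp1$. For a fixed random seed, the three runs of an algorithm coincide until term $i$ is queried. So the average of the two mean squared errors is at least the probability that term $i$ is never queried in the first model. That probability is thus at most $\delta^2\le1/4$, for every $i$.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $b_1,\dots,b_J\ge0$ be differentiable functions such that the sets $\{b_j>0\}$ are disjoint and lie in $\{x_1\ge3/2\}$. Suppose that, for some function $V_0$, the terms
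\[
U_i=V_0+\sum_j\omega_{ij}b_j
\]
satisfy \textbf{S1}--\textbf{S3} for every $\omega\in\{0,1\}^{N\times J}$. Let $\pi_0\propto e^{-NV_0}$. Suppose that $\pi_0(x_1)\le1$, and that for some $h\in(0,1]$ and $w>0$,
\[
\pi_0(h/4\le b_j\le h)\ge w\quad\text{for all }j .
\]
Then an algorithm that makes at most $NJ/4$ queries in expectation on each of these models has, on one of them, mean squared error at least $c\,Jw^2h\min\{1,Nh\}$.
\end{lemma}

\begin{proof}
Let $\pi_\omega$ be the posterior and $\mu(\omega)=\pi_\omega(x_1)$. Let $\Delta_{ij}$ be the decrease in $\mu$ when $\omega_{ij}$ is switched from $0$ to $1$. It is a function of the other bits. With $\omega_{ij}=0$,
\[
\Delta_{ij}=\frac{\pi_\omega\big((x_1-\mu(\omega))(1-e^{-b_j})\big)}{\pi_\omega(e^{-b_j})} .
\]
This is nonnegative if $\mu(\omega)\le1$. By induction on the number of ones, $\mu(\omega)\le1$ for all $\omega$. Let $S_{ij}=\sum_{i'\ne i}\omega_{i'j}$. Perturbations only lower the normalising constant, so $d\pi_\omega/d\pi_0\ge e^{-S_{ij}b_j}$ on $\{b_j>0\}$. Therefore
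\begin{equation}\label{eq:influence}
\Delta_{ij}\ge\tfrac12\pi_0\big(e^{-S_{ij}b_j}(1-e^{-b_j})\big)\ge\frac{wh}{16}\,e^{-hS_{ij}} .
\end{equation}

Now let the bits be independent, each equal to $1$ with probability $q=\min\{1/2,1/(Nh)\}$. By Markov's inequality, $\PP(hS_{ij}\le2)\ge1/2$.

Where $b_j$ vanishes, so does its gradient. The answer to a query $(i,x)$ thus depends on at most one bit, namely $\omega_{ij}$ for the $j$ with $b_j(x)>0$. Call this bit \emph{read}. Given the random seed and the bits read, the unread bits are still independent with parameter $q$. Put
\[
\Xi=\sum_{(i,j)\text{ unread}}(q-\omega_{ij}).
\]
We may assume that the output $\hat\mu$ is square integrable. Then $\E[\hat\mu\,\Xi]=0$ and $\E\Xi^2\le q(1-q)NJ$.

In expectation, at least $NJ/2-NJ/4$ pairs $(i,j)$ are unread and have $hS_{ij}\le2$. So \eqref{eq:influence} gives
\[
\E[\mu\,\Xi]=q(1-q)\sum_{i,j}\E\big[\Delta_{ij}\mathbf 1_{(i,j)\text{ unread}}\big]\ge c\,q(1-q)\,wh\,NJ .
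\]
By Cauchy--Schwarz, $\E(\mu-\hat\mu)^2\ge c\,qNJw^2h^2$. Finally, $qNh\ge\frac12\min\{1,Nh\}$.
\end{proof}

\subsection{Masking the caps}
A bump added to a convex function needs curvature in the background. If all $N$ terms supply this curvature in the bulk of the posterior, each can supply only order $1/N$ without narrowing the posterior. The following construction places the curvature where the posterior has little mass, and allows perturbations of height up to $1$.

\begin{proposition}\label{prop:mask}
Let $g\ge0$ be convex with $g(0)=0$, and let $u_1,\dots,u_J$ be affine. Suppose that all these functions are $G$-Lipschitz, where $G\ge1$, and that
\begin{enumerate}
\item[(i)] $u_j+u_l\le2g$ for $j\ne l$;
\item[(ii)] $\{u_j>g\}\subset\{x_1\ge2\}$ for all $j$;
\item[(iii)] $\gamma(g=0,\ \frac12\le u_j\le1)\ge w$ for all $j$;
\item[(iv)] either $g$ is even or $\gamma(g=0)\ge\frac12$.
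\end{enumerate}
Put $h=\min\{1,\kappa/(4NG^2)\}$. Then an algorithm that makes at most $NJ/4$ queries in expectation on every model satisfying \textbf{S1}--\textbf{S3} has, on one of them, mean squared error at least $c\,Jw^2h\min\{1,Nh\}$.
\end{proposition}

\begin{proof}
For a convex $G$-Lipschitz function $v$ consider the Moreau envelope
\[
\cM v(x)=\min_y\big\{v(y)+G^2|x-y|^2\big\}.
\]
It is convex with a $2G^2$-Lipschitz gradient, and $v-\frac14\le\cM v\le v$. The minimiser $y$ is unique and satisfies $|x-y|\le1/(2G)\le1/2$.

For $S\subset\{1,\dots,J\}$ let $v_S=\max\{g,\max_{j\in S}u_j\}$, and put $\beta_j=\cM v_{\{j\}}-\cM g\ge0$. We claim that
\begin{equation}\label{eq:add}
\cM v_S=\cM g+\sum_{j\in S}\beta_j .
\end{equation}
Fix $x$ and let $y$ be the minimiser in $\cM g(x)$. If $u_j(y)\le g(y)$ for all $j\in S$, then $v_S\ge g$ with equality at $y$, so $\cM v_S(x)=\cM g(x)$. In particular, $\beta_j(x)>0$ implies $u_j(y)>g(y)$. By (i) the latter holds for at most one $j$, and by (ii) it forces $x_1\ge3/2$.

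It remains to consider the case where $u_j(y)>g(y)$ for some $j\in S$. Let $y'$ be the minimiser in $\cM v_{\{j\}}(x)$. If $u_j(y')<g(y')$, then $v_{\{j\}}=g$ near $y'$. This would make $y'$ a local, hence global, minimiser in $\cM g(x)$, so that $y'=y$, a contradiction. Thus $u_j(y')\ge g(y')$, and (i) gives $u_l(y')\le g(y')$ for all $l\ne j$. So $v_S\ge v_{\{j\}}$ with equality at $y'$, and $\cM v_S(x)=\cM v_{\{j\}}(x)$. This proves \eqref{eq:add}.

We apply Lemma~\ref{lem:bits} with $V_0=|x|^2/(2N)+h\cM g$ and $b_j=h\beta_j$. By \eqref{eq:add} every term has the form
\begin{equation}\label{eq:hard}
U_i=\frac{|x|^2}{2N}+h\,\cM v_{S_i} .
\end{equation}
It is $1/N$-strongly convex, and its gradient has Lipschitz constant at most $1/N+2hG^2\le\kappa/N$. It is minimised at $0$, because $v_{S_i}\ge0$ and $v_{S_i}(0)=0$.

We have $\pi_0\propto e^{-Nh\cM g}\gamma$, where $\cM g\ge0$ and $\cM g=0$ on $\{g=0\}$. So $\pi_0\ge\gamma$ on the set in (iii), and $\frac14\le\beta_j\le1$ there. If $g$ is even, then $\pi_0(x_1)=0$. If $\gamma(g=0)\ge\frac12$, then $\pi_0\le2\gamma$ and $\pi_0(x_1)\le2/\sqrt{2\pi}<1$. All hypotheses of the lemma hold.
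\end{proof}

\begin{remark}
The hard models \eqref{eq:hard} have a statistical meaning. Take a standard Gaussian prior, i.i.d.\ covariates $S_i$, and binary responses with success probability $\exp(-h\cM v_{S_i}(x))$. If the true parameter is $0$, every response is a success and the terms of the posterior are \eqref{eq:hard}.
\end{remark}

\subsection{Fixed dimension}\label{sec:lowfixed}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
We bound $\cost_\delta/N$ from below by a constant times each term of \eqref{eq:Psi}. Lemma~\ref{lem:N} covers the first term, and covers the others whenever they are bounded by a constant.

\emph{The second term.} Fix a smooth $\psi:\R^d\to[0,1]$ that is supported in $B$ and equals $1$ on $\frac12B$. Fix $c_1\le1$ with $c_1\|\nabla^2\psi\|\le\frac12$ everywhere. For $r\le1$ choose $J\ge cr^{-d}$ disjoint balls of radius $r$, with centres $y_j$, inside $3e_1+B$. Set
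\[
V_0=\frac{3|x|^2}{4N},\qquad h=\frac{c_1r^2}N,\qquad b_j(x)=h\,\psi\Big(\frac{x-y_j}r\Big).
\]
Every resulting term has Hessian between $I/N$ and $2I/N$ and is minimised at $0$. Lemma~\ref{lem:bits} applies with $w=cr^d$, and gives mean squared error at least $cr^{d+4}/N$. This exceeds $\delta^2$ for $r=C(N\delta^2)^{1/(d+4)}$. If this $r$ is at most $1$, then $\cost_\delta\ge NJ/4\ge cN(N\delta^2)^{-d/(d+4)}$. If not, the second term is bounded.

\emph{The third term.} For $\tau\le1/100$ choose $J\ge c\tau^{-(d-1)/2}$ unit vectors $a_j$ within angle $\pi/6$ of $e_1$, at mutual distances at least $\sqrt{8\tau}$. Let
\[
g(x)=\frac{(|x|-4)_+}{4\tau},\qquad u_j(x)=\frac{\langle a_j,x\rangle-4(1-\tau)}{4\tau},\qquad G=\frac1{4\tau}.
\]
We check the conditions of Proposition~\ref{prop:mask}. For $j\ne l$ we have $|a_j+a_l|^2\le4-8\tau\le4(1-\tau)^2$. Hence $u_j+u_l\le2(1-\tau)(|x|-4)/(4\tau)\le2g$, which is (i).

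If $u_j(x)>g(x)$, then $\langle a_j,x\rangle>(1-\tau)\max\{4,|x|\}$. So $|x|>3.9$, and $x$ is within angle $\pi/12$ of $a_j$, hence within angle $\pi/4$ of $e_1$. This gives (ii). The set in (iii) is a cap of depth $2\tau$ of the ball $4B$, so (iii) holds with $w=c\tau^{(d+1)/2}$. The function $g$ is even.

An algorithm with at most $NJ/4$ expected queries therefore has worst-case mean squared error at least
\[
c\,\tau^{(d+3)/2}\min\{1,\kappa\tau^2/N\}\min\{1,\kappa\tau^2\}.
\]
We may assume that $\tau_*$ is below a small constant, since otherwise the third term is bounded. If $\kappa\tau_*^2\ge1$, take $\tau=C\tau_*$. By \eqref{eq:taustar} the mean squared error then exceeds $\delta^2$, so $\cost_\delta\ge cN\tau_*^{-(d-1)/2}$.

If $\kappa\tau_*^2<1$, then \eqref{eq:taustar} gives $N\delta^2\le\tau_*^{(d+3)/2}$. Since $d(d+3)>(d-1)(d+4)$, we get
\[
(N\delta^2)^{-d/(d+4)}\ge\tau_*^{-(d-1)/2},
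\]
so the third term is dominated by the second.
\end{proof}

\subsection{Growing dimension}
The caps of a ball of fixed dimension lose their total mass as their number grows. We now construct arbitrarily many disjoint caps whose total mass is bounded below by an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:high}(a)]
Let $Z$ be a standard normal variable. For $J\ge J_0$, a large absolute constant, define $t\ge2$ by
\[
\PP(Z>t-4/t)=\frac1{4J}.
\]
Gaussian tail estimates give $t^2\le C\log J$. They also give
\begin{equation}\label{eq:slab}
\PP\Big(t+\frac1{2t}\le Z\le t+\frac1t\Big)\ge\frac cJ,
\end{equation}
because both probabilities are of order $t^{-1}e^{-t^2/2}$.

If $d\ge C\log^3J$, there are unit vectors $a_1,\dots,a_J$ orthogonal to $e_1$ with $|\langle a_j,a_l\rangle|\le t^{-2}$ for $j\ne l$. Indeed, normalised random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Set
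\[
u_j(x)=t\big(\langle a_j,x\rangle-t\big),\qquad
g=\max\Big\{0,\ \max_{j\ne l}\frac{u_j+u_l}2,\ \max_j\,(u_j+2-x_1)\Big\},\qquad G=2t .
\]
Then $g(0)=0$, and conditions (i) and (ii) of Proposition~\ref{prop:mask} hold by construction.

If all $u_j\le-4$ and $x_1\ge-2$, then $g=0$. So $\gamma(g=0)\ge\frac34\PP(Z\ge-2)\ge\frac12$, which is (iv).

For (iii), condition on a value of $u_j$ in $[\frac12,1]$. For $l\ne j$ the variable $\langle a_l,x\rangle$ is then normal with mean at most $2/t$ and variance at most $1$. So $u_l>-1$ has conditional probability at most $\PP(Z>t-3/t)\le1/(4J)$. By \eqref{eq:slab} and the independence of $x_1$, the event
\[
\tfrac12\le u_j\le1,\qquad u_l\le-1\ \text{ for all }l\ne j,\qquad x_1\ge3
\]
has Gaussian measure at least $c/J$. On this event $g=0$. Thus (iii) holds with $w=c/J$.

Let $b=\min\{N,\kappa/\log(1/\delta)\}$, which is at least $1$ by assumption. For $J_0\le J\le\delta^{-2}$ the dimension is large enough and $G^2\le C\log(1/\delta)$, so $Nh\ge cb$. By Proposition~\ref{prop:mask}, an algorithm with at most $NJ/4$ expected queries has worst-case mean squared error at least $c_2b/(NJ)$, for an absolute constant $c_2\le1$.

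Take $J=\lfloor c_2b/(2N\delta^2)\rfloor\le\delta^{-2}$. If $J\ge J_0$, this mean squared error exceeds $\delta^2$, and so $\cost_\delta\ge NJ/4\ge cb\delta^{-2}$. If $J<J_0$, then $b\delta^{-2}\le CN$. In both cases Lemma~\ref{lem:N} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For strongly log-concave models in fixed dimension $d\ge2$, we have determined the worst-case number of value and gradient queries needed for a posterior expectation, up to constants and an additive logarithmic number of passes.

The cost has two geometric sources. Inside the convex hull of nodes of high posterior density, convexity bounds every term from both sides. Small batches suffice there, whatever the condition number. Outside that hull only smoothness bounds a term from above. At distance $\tau$ from the hull a sample costs about $\min\{N,1+\kappa\tau^2\}$ queries, and reducing $\tau$ means approximating a surface of dimension $d-1$ by full passes.

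In high dimension this outer region can keep a constant share of the posterior mass. For sufficiently ill-conditioned models, the doubts of \citet{NDH} about SGLD then apply to every algorithm in the query model, including those with exact control variates at the mode.

\section{Outlook}\label{sec:outlook}
Three questions remain open. We do not know whether the rate in Theorem~\ref{thm:fixed} can be attained from gradients alone, or with arithmetic comparable to the number of queries. Theorem~\ref{thm:high} leaves a factor polynomial in $d$, which matters when $d$ is much larger than any fixed power of $\log(1/\delta)$. Finally, the quantity $\cA$ is computable from the nodes, so the algorithm can measure how costly subsampling will be for the dataset at hand. It would be useful to know whether a similar quantity also gives a lower bound for individual datasets.

\end{document}
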